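\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remarks}[definition]{Remarks}
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem*{main}{Main Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bP}{\mathbb P}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sat}{\langle k\rangle}

\begin{document}
\title{Single but Not Always Attractive:\\ The Exact Damping Threshold for Wage Iteration in Trade Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study multi-sector Eaton--Kortum models with Cobb--Douglas input-output linkages, positive labor shares, balanced trade and no tariffs. The wage iteration multiplies each wage by the ratio of labor demand to labor supply, raised to a power $\nu\in(0,1)$. We prove that it converges globally in all connected economies that have an equilibrium and trade elasticities at most $\theta$ if and only if $\nu\le 1/(1+\theta)$. The main contribution is the lower bound. For steps arbitrarily close above this threshold, we construct one-sector economies in which relative wages cycle forever, although the equilibrium is unique and locally stable. We also show that the stacked iteration of Bifulco, Gl\"uck, Krebs and Kukharskyy does not extend to their general framework: for every step and any two distinct trade elasticities, it is unstable in some two-sector economy with intermediates.

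\bigskip\noindent
\textit{JEL codes:} C62, C63, D50, F11\\
\textit{Keywords:} Stability, quantitative trade, t\^atonnement, over-relaxation, input-output linkages
\end{abstract}

\begin{flushright}
\emph{Make haste slowly.}\\ Augustus, as reported by Suetonius
\end{flushright}

\section{Introduction}

What does a new trade barrier do to wages? Who loses when a foreign supplier becomes less productive? A quantitative trade model answers such questions only once it has been solved. A common way to solve it is to raise wages where labor is scarce, lower them elsewhere, and repeat. The researcher must decide how strongly wages react, and would like a choice that works for all data and all initial guesses.

Bifulco, Gl\"uck, Krebs and Kukharskyy (2022), henceforth BGKK, obtain guarantees of this kind from a theorem on monotone fixed point systems. They describe a framework with many sectors and intermediate inputs, and treat two special cases: one sector with intermediates, and many sectors without them. In the second case they replace the wage $w_i$ by $W_i=w_i^{1+\Theta}$ and iterate on a stacked vector of wages and multilateral resistance terms. The substitution damps the wage update to the step $\nu=1/(1+\Theta)$, and it makes the system monotone once $\Theta$ is at least the largest trade elasticity. Two improvements suggest themselves. One might use less damping than monotonicity requires, and one might combine the two special cases. This paper determines how far each is possible.

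Our main result is that no reduction in damping is safe. This is not visible near the equilibrium. In the one-sector model without intermediates and with trade elasticity $\theta$, the iteration on wages is locally stable for every $\Theta\ge\theta/2$. Yet for every $\Theta<\theta$, however close to $\theta$, we construct such an economy in which it fails to converge. In the example, a wave of wages travels around a long ring of countries and is sustained by many small overshoots.

The bound is exact. For $\Theta\ge\max_s\theta_s$ we prove global convergence of the wage iteration in the whole framework, assuming positive labor shares, connectedness and the existence of an equilibrium. Intermediates can destroy monotonicity, but they do not move the threshold. They do matter for stacking: with intermediates and unequal trade elasticities, no choice of $\Theta$ based on the elasticities alone makes the stacked iteration stable in all economies.

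The lower bound combines (i) a piecewise linear limit of the model, (ii) a Fourier analysis of the wave, (iii) auxiliary countries that turn the smooth wave into sharply timed bursts of demand, and (iv) a fixed point argument that returns to finite trade costs. The upper bound rests on an entropy inequality for price indices.

\paragraph*{Related literature.}
The framework goes back to Eaton and Kortum (2002) and Caliendo and Parro (2015). Uniqueness conditions for gravity models are given by Alvarez and Lucas (2007) and Allen, Arkolakis and Takahashi (2020). Toda and Walsh (2024) survey the subject and describe the difficulty of combining production networks with country-specific factors. The uniqueness statement in our upper bound is close to that of Mas-Colell (1991) for economies at least as substitutable as Cobb--Douglas. We claim no priority for it; our subject is convergence.

Besides BGKK, the closest work is Cao and Wang (2026). They prove geometric convergence of the wage iteration with $\Theta=\theta$ for one sector, no intermediates and finite trade costs. Taking $\Theta<\theta$ is an over-relaxation of their map. For the related Sinkhorn algorithm, Lehmann et al.\ (2022) prove global convergence under over-relaxation within a margin that depends on the data. Our examples show that the wage iteration has no margin independent of the data. They differ from the cycles of Scarf (1960), which surround an unstable equilibrium, in that they have gross substitutes and a locally stable equilibrium.

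Two of our tools are borrowed. Relative entropy and Bregman divergences are used to analyze market dynamics by Birnbaum, Devanur and Xiao (2011), Cheung, Cole and Devanur (2013), and Br\^anzei, Devanur and Rabani (2021). The passage from sums to maxima is the dequantization of max-plus algebra (Litvinov, 2007).

Section~\ref{sec:main} states the theorem and Section~\ref{sec:app} discusses its consequences. The appendix contains the proof.

\section{Mathematical main result}\label{sec:main}

An \emph{economy} has $J$ countries $i,j$ and $S$ sectors $r,s$. Its data are labor endowments $L_i>0$, trade elasticities $\theta_s>0$, consumption shares $\alpha_{is}\ge0$, labor shares $\gamma_{is}>0$, input shares $\gamma_{irs}\ge0$, and constants $K_{ijs}\ge0$ with $K_{iis}>0$. The shares satisfy $\sum_s\alpha_{is}=1$ and $\gamma_{is}+\sum_r\gamma_{irs}=1$. In the notation of BGKK, $K_{ijs}$ is a sectoral constant times $A_{is}\tau_{ijs}^{-\theta_s}$, so it collects productivity and trade costs. Given wages $w\in\R^J_{++}$, unit costs, prices, trade shares, revenues and expenditures satisfy
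\begin{gather}
c_{is}=w_i^{\gamma_{is}}\prod_rP_{ir}^{\gamma_{irs}},\qquad
P_{js}^{-\theta_s}=\sum_iK_{ijs}c_{is}^{-\theta_s},\qquad
\pi_{ijs}=K_{ijs}\Big(\frac{c_{is}}{P_{js}}\Big)^{-\theta_s},\label{eq:prices}\\
R_{is}=\sum_j\pi_{ijs}E_{js},\qquad
E_{is}=\alpha_{is}w_iL_i+\sum_r\gamma_{isr}R_{ir}.\label{eq:flows}
\end{gather}
These equations have a unique solution (Lemma~\ref{lem:shares}). Write $y_i=w_iL_i$ for income and $D_i(w)=\sum_s\gamma_{is}R_{is}$ for the value of labor demand. An \emph{equilibrium} is a $w$ with $D(w)=y$. Solving the linear system \eqref{eq:flows} gives $D=\Lambda(w)y$, where $\Lambda_{ij}$ is the share of country $j$'s final spending that reaches workers in $i$.

\begin{definition}
Let $\Theta>0$ and $\nu=1/(1+\Theta)$.
\begin{enumerate}[(a)]
\item An economy is \emph{connected} if $\Lambda$ is irreducible. It is \emph{basic} if it has one sector, no intermediates, and all $K_{ij}>0$.
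\item The \emph{wage iteration} is the map
\[
F_i(w)=w_i\Big(\frac{D_i(w)}{w_iL_i}\Big)^{\nu}.
\]
\item The \emph{stacked iteration} acts on positive vectors $(\Omega,\bP,W)$. Put $w_i=W_i^{\nu}$ and $P_{is}=\bP_{is}^{-1/\theta_s}$. Take $c$ from \eqref{eq:prices}, set $R_{is}=\Omega_{is}c_{is}^{-\theta_s}$, and take $E$ from \eqref{eq:flows}. The new values are
\[
\Omega_{is}'=\sum_jK_{ijs}\frac{E_{js}}{\bP_{js}},\qquad
\bP_{js}'=\sum_iK_{ijs}c_{is}^{-\theta_s},\qquad
W_i'=\frac{W_i}{w_iL_i}\sum_s\gamma_{is}R_{is}.
\]
\item The equilibria are \emph{attractive} for an iteration if every orbit converges to one of them.
\end{enumerate}
\end{definition}

\begin{remarks}
\begin{enumerate}[(a)]
\item Connectedness does not depend on $w$, and it holds if all $K_{ijs}>0$.
\item A basic economy is a CES exchange economy with elasticity $1+\theta$. It has an equilibrium, which is unique up to scale (see, e.g., Cao and Wang, 2026, Corollary~3).
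\item The fixed points of the stacked iteration correspond to the equilibria. Without intermediates and with $\Theta=\sum_s\theta_s$, it is exactly the system (15)--(17) of BGKK. It updates prices and revenues once per wage step, whereas $F$ solves for them.
\item The map $F$ is homogeneous of degree one. Imposing a num\'eraire after each step therefore has no effect on relative wages.
\end{enumerate}
\end{remarks}

\begin{main}
Let $\Theta>0$.
\begin{enumerate}[\upshape(i)]
\item \emph{Lower bound:} For every $\theta>\Theta$ there is a basic economy with trade elasticity $\theta$ whose equilibria are not attractive for $F$. If $\theta<1+2\Theta$, it can be chosen so that relative wages are periodic and non-constant along some orbit of $F$.
\item \emph{Matching upper bound:} Suppose that an economy is connected, has an equilibrium, and satisfies $\max_s\theta_s\le\Theta$. Then its equilibria are unique up to scale, and they are Lyapunov stable and attractive for $F$.
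\item \emph{Limits of stacking:} Each of the following classes contains an economy with all $K_{ijs}>0$ that has an equilibrium which is not Lyapunov stable for the stacked iteration:
\begin{enumerate}[\upshape(a)]
\item basic economies with any given $\theta>\Theta$;
\item two-sector economies with intermediates and any given $\theta_1\ne\theta_2$.
\end{enumerate}
\end{enumerate}
\end{main}

\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

\section{Applications to trade models}\label{sec:app}

\subsection{One sector without intermediates}

\paragraph{Local and Global Convergence}
The failure in part (i) cannot be detected by linearization when $\Theta$ is near $\theta$.

\begin{proposition}
In every basic economy with $\theta\le2\Theta$, equilibrium relative wages are locally asymptotically stable for $F$.
\end{proposition}

\begin{proof}
At an equilibrium let $Z_{ij}=\pi_{ij}y_j/y_i$. This is a positive stochastic matrix. Its adjoint for the inner product $\sum_iy_iu_iv_i$ is $Z^*=\pi^{\mathrm T}$, which is also stochastic. In logarithms, the derivative of $F$ is
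\[
\big[(1-\nu)I-\nu\theta(I-ZZ^*)\big]+\nu Z.
\]
The bracket is self-adjoint with spectrum in $[1-\nu-\nu\theta,1-\nu]$. Since $\nu\theta\le2(1-\nu)$, its norm is at most $1-\nu$. Both terms preserve the orthogonal complement of the constants, on which $\|Z\|<1$ by the strict Jensen inequality.
\end{proof}

For $\theta=4$, for example, every step $\nu\le1/3$ is locally stable, but only steps $\nu\le1/5$ converge globally in all basic economies.

\paragraph{The Mechanism}
Informally, the example works as follows. If $\Theta<\theta$, a burst of demand first raises a country's wage and then pushes it slightly below that of its competitors, so that it briefly takes over their market. With many competitors receiving bursts in turn, each is favored once and undercut many times. Their log incomes therefore fall on average. We place such a group on a ring of countries and time the bursts to hit the trough of a passing wave. This restores the amplitude that the wave loses on each round. The bursts themselves are generated from the higher part of the wave.

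The example is a worst case. It has very many countries, strongly asymmetric trade costs and no home bias. We prove that the cycle exists, but not that it attracts nearby orbits.

\subsection{Multisector model with intermediates}

\paragraph{Uniqueness and Convergence}
Part (ii) allows all shares to vary by country and sector. The step $1/(1+\max_s\theta_s)$ depends neither on the numbers of countries and sectors nor on the length of supply chains. Monotonicity is not needed. Indeed, a higher wage in an assembling country can reduce demand for the labor of its suppliers.

\paragraph{Previous Literature}
Without intermediates, the sign conditions checked by BGKK hold for every $\Theta>\max_s\theta_s$. Part (iii)(a) shows that their convergence result cannot be extended to $\Theta<\max_s\theta_s$. Part (iii)(b) shows that it cannot be extended to intermediates either, even with their choice $\Theta=\theta_1+\theta_2$. The example is a long supply chain with small labor shares that alternates between the two sectors. By part (ii), the wage iteration with $\Theta=\theta_1+\theta_2$ converges in that same economy.

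\section{Conclusion}

The damping that makes the simplest trade model monotone is exactly the damping that the wage iteration needs for global convergence throughout the framework. The stacked iteration has no comparable guarantee once sectors with different elasticities supply one another. We leave open how few countries suffice for a cycle, and whether attracting cycles occur arbitrarily close to the threshold.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Allen, T., C. Arkolakis and Y. Takahashi (2020). Universal gravity. \emph{Journal of Political Economy} 128.
\item Alvarez, F. and R. E. Lucas (2007). General equilibrium analysis of the Eaton--Kortum model of international trade. \emph{Journal of Monetary Economics} 54.
\item Bifulco, P., J. Gl\"uck, O. Krebs and B. Kukharskyy (2022). Single and attractive: Uniqueness and stability of economic equilibria under monotonicity assumptions. arXiv:2209.02635.
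\item Birnbaum, B., N. Devanur and L. Xiao (2011). Distributed algorithms via gradient descent for Fisher markets. \emph{Proceedings of EC}.
\item Br\^anzei, S., N. Devanur and Y. Rabani (2021). Proportional dynamics in exchange economies. \emph{Proceedings of EC}.
\item Caliendo, L. and F. Parro (2015). Estimates of the trade and welfare effects of NAFTA. \emph{Review of Economic Studies} 82.
\item Cao, Z. and S. Wang (2026). Hilbert elasticity. arXiv:2612.40982.
\item Cheung, Y. K., R. Cole and N. Devanur (2013). Tatonnement beyond gross substitutes? Gradient descent to the rescue. \emph{Proceedings of STOC}.
\item Eaton, J. and S. Kortum (2002). Technology, geography, and trade. \emph{Econometrica} 70.
\item Lehmann, T., M.-K. von Renesse, A. Sambale and A. Uschmajew (2022). A note on overrelaxation in the Sinkhorn algorithm. \emph{Optimization Letters} 16; arXiv:2012.12562.
\item Litvinov, G. L. (2007). Maslov dequantization, idempotent and tropical mathematics: A brief introduction. \emph{Journal of Mathematical Sciences} 140.
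\item Mas-Colell, A. (1991). On the uniqueness of equilibrium once again. In \emph{Equilibrium Theory and Applications}. Cambridge University Press.
\item Scarf, H. (1960). Some examples of global instability of the competitive equilibrium. \emph{International Economic Review} 1.
\item Toda, A. A. and K. J. Walsh (2024). Recent advances on uniqueness of competitive equilibrium. arXiv:2402.00998.
\end{list}}

\appendix
\section*{Appendix}

Appendix~\ref{app:prices} proves the inequality behind the upper bound. Appendix~\ref{app:limit} reduces the lower bound to a piecewise linear problem, which Appendix~\ref{app:wave} solves. Appendix~\ref{app:proof} completes the proof of the main theorem.

\section{Properties of the price indices}\label{app:prices}

Let $x=\ln w$, $p_{js}=\ln P_{js}$ and $p_j=\sum_s\alpha_{js}p_{js}$. For probability vectors with the same support, write $\KL(a\,|\,b)=\sum_ia_i\ln(a_i/b_i)$.

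\begin{lemma}\label{lem:shares}
Equations \eqref{eq:prices} and \eqref{eq:flows} have a unique solution, which is smooth in $x$. The gradients of $p_{js}$, $\ln c_{is}$ and $p_j$ are probability vectors whose supports do not depend on $x$. Moreover, $\Lambda_{ij}=\partial p_j/\partial x_i$ and $\Lambda_{jj}>0$.
\end{lemma}

\begin{proof}
In logarithms, the price equations define a contraction in the maximum norm with constant $1-\min\gamma_{is}$. The implicit function theorem gives smoothness, and
\[
\mathrm dp_{js}=\sum_i\pi_{ijs}\Big(\gamma_{is}\,\mathrm dx_i+\sum_r\gamma_{irs}\,\mathrm dp_{ir}\Big).
\]
This system is solved by a non-negative Neumann series, and \eqref{eq:flows} by its transpose. The zero pattern of $\pi$ is that of $K$, and prices are homogeneous of degree one in $w$. This proves the claims about gradients. Multiplying the display by $E_{js}$, summing and using \eqref{eq:flows} gives $\sum_jy_j\,\mathrm dp_j=\sum_iD_i\,\mathrm dx_i$. As this holds for any income vector inserted in \eqref{eq:flows}, it identifies $\Lambda$. Finally, $\Lambda_{jj}\ge\sum_s\alpha_{js}\pi_{jjs}\gamma_{js}>0$.
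\end{proof}

Fix two points $x,x'$. For a function $f$ whose gradients are probability vectors with constant support, put
\[
B[f]=f(x')+\nabla f(x')\cdot(x-x')-f(x),\qquad
\mathcal K[f]=\KL\big(\nabla f(x')\,|\,\nabla f(x)\big).
\]

\begin{lemma}\label{lem:entropy}
If $\Theta\ge\max_s\theta_s$, then $\mathcal K[p_j]\le\Theta B[p_j]$. In particular, $p_j$ is concave.
\end{lemma}

\begin{proof}
Let $\mathcal Z=\Theta B-\mathcal K$. This functional is concave and vanishes on the coordinate functions. Hence $\mathcal Z[\ln c_{is}]\ge\sum_r\gamma_{irs}\mathcal Z[p_{ir}]$. Fix $j,s$ and let primes denote values at $x'$. We have $\nabla p_{js}=\sum_i\pi_{ijs}\nabla\ln c_{is}$ and
\[
\ln(\pi'_{ijs}/\pi_{ijs})=\theta_s\big(\ln c_{is}-\ln c'_{is}-p_{js}+p'_{js}\big).
\]
These identities and the log-sum inequality give
\begin{align*}
B[p_{js}]&=\sum_i\pi'_{ijs}B[\ln c_{is}]+\theta_s^{-1}\KL(\pi'_{\cdot js}\,|\,\pi_{\cdot js}),\\
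\mathcal K[p_{js}]&\le\sum_i\pi'_{ijs}\mathcal K[\ln c_{is}]+\KL(\pi'_{\cdot js}\,|\,\pi_{\cdot js}).
\end{align*}
Thus $\mathcal Z[p_{js}]\ge\sum_{i,r}\pi'_{ijs}\gamma_{irs}\mathcal Z[p_{ir}]$. The coefficients sum to less than one, so the smallest $\mathcal Z[p_{js}]$ cannot be negative. Concavity gives $\mathcal Z[p_j]\ge0$.
\end{proof}

\section{A piecewise linear limit}\label{app:limit}

In this appendix and the next, $\Theta<\theta<1+2\Theta$. We put
\[
\lambda=\nu(1+\theta),\qquad \varepsilon=\lambda-1\in(0,1).
\]

\subsection{Return to finite trade costs}

For log wages $x\in\R^J$ and a real matrix $b$, define log prices, flows and demands by
\begin{equation}\label{eq:trop}
p_j=\min_i(x_i+b_{ij}),\qquad f_{ij}=x_j-\theta(x_i+b_{ij}-p_j),\qquad d_i=\max_jf_{ij}.
\end{equation}
We study the recursion
\begin{equation}\label{eq:rec}
x_i(t+1)=(1-\nu)x_i(t)+\nu\big(d_i(t)+\eta_i(t)\big),\qquad t\in\Z,
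\end{equation}
where the error $\eta$ has period $T$. A sequence is \emph{cyclic} if it is the sum of a $T$-periodic sequence and a multiple of $t$. A \emph{wave} is a family of cyclic sequences $x_i$ with the same linear part.

\begin{lemma}\label{lem:lift}
Suppose that, for all sufficiently small $T$-periodic $\eta$, there are a matrix $b^\eta$ and a wave $x^\eta$ that solve \eqref{eq:rec} and depend continuously on $\eta$. Suppose that some difference $x^0_i-x^0_j$ is not constant. Then some basic economy with elasticity $\theta$ has an orbit of $F$ with periodic, non-constant relative wages.
\end{lemma}

\begin{proof}
Choose $\eta_0>0$ such that $x^\eta$ exists and has a non-constant difference whenever $\|\eta\|_\infty\le\eta_0$. Let $H=(\ln J)/\eta_0$. Consider the basic economy with $L_i=1$ and $K_{ij}=e^{-\theta Hb_{ij}}$ at wages $w_i=e^{Hx_i}$. There $\pi_{ij}w_j$ equals $e^{Hf_{ij}}$ divided by a number in $[1,J]$. Hence
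\[
\tilde\eta_i:=H^{-1}\ln D_i(w)-d_i\in[-\eta_0,\eta_0].
\]
This quantity is unchanged when a constant is added to all $x_i$. Evaluating it at $b^\eta$ and $x^\eta(t)$ therefore gives a $T$-periodic sequence. The map $\eta\mapsto\tilde\eta$ is a continuous self-map of a cube, so it has a fixed point by Brouwer's theorem. At that point \eqref{eq:rec} says $w(t+1)=F(w(t))$.
\end{proof}

\subsection{Suppliers and customers}

Define two commuting operators on cyclic sequences:
\[
(Ag)(t)=\nu\sum_{m\ge1}(1-\nu)^{m-1}g(t-m),\qquad
(Mg)(t)=\lambda\sum_{m\ge1}(-\varepsilon)^{m-1}g(t-m).
\]
Both have weights summing to one, so they preserve linear parts. Put
\[
e_j=\frac{x_j+\theta p_j}{1+\theta},\qquad a_{ij}=\frac{\theta b_{ij}}{1+\theta},
\qquad\text{so that}\qquad f_{ij}=(1+\theta)(e_j-a_{ij})-\theta x_i.
\]
For a wave, \eqref{eq:rec} is equivalent to $x_i=A(d_i+\eta_i)$, and also to
\begin{equation}\label{eq:follow}
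x_i=M\Big(\max_j(e_j-a_{ij})+\frac{\eta_i}{1+\theta}\Big).
\end{equation}

We shall assign to each country a set of \emph{suppliers} and a set of \emph{customers}; the latter may depend periodically on time. The two relations need not be converse to each other. The \emph{restricted system} takes the minimum in \eqref{eq:trop} only over suppliers of $j$, and the maximum only over customers of $i$. Call $(i,j)$ \emph{linked} if $i$ is a supplier of $j$, or if $j$ is at some time a customer of $i$. We require, for linked pairs:
\begin{enumerate}
\item[(R1)] $f_{ij}(t)<d_i(t)$ whenever $j$ is not a customer of $i$ at time $t$;
\item[(R2)] $f_{ij}(t)<x_j(t)$ for all $t$ if $i$ is not a supplier of $j$.
\end{enumerate}
Condition (R2) is equivalent to $x_i+b_{ij}>p_j$. A wave that solves the restricted system and satisfies both conditions thus solves the full system, once $b_{ij}$ is large enough for all unlinked pairs. All omitted terms are then strictly dominated.

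Two sufficient conditions will be useful. If $i$ is a supplier of $j$, then $f_{ij}\le x_j$, so $x_j<d_i$ implies (R1). If $j$ is always a customer of $i$, then $f_{ij}\le d_i$, so $d_i<x_j$ implies (R2).

\section{Construction of the wave}\label{app:wave}

Throughout this appendix $\eta=0$. By Dirichlet's approximation theorem, there are integers $N,T\to\infty$ with $N/\nu-T\to0$. All asymptotic statements refer to this sequence. Supplier links have $b_{ij}=0$ unless stated otherwise.

\subsection{The ring}\label{app:ring}

Let $\sigma^2=(1-\nu)/\nu^2$. The operators $A$ and $M$ multiply $e^{\mathrm i\omega t}$ by $\hat A=\nu/(e^{\mathrm i\omega}-1+\nu)$ and $\hat M=\lambda/(e^{\mathrm i\omega}+\varepsilon)$, and
\begin{equation}\label{eq:mult}
|\hat A|^{-2}=1+2\sigma^2(1-\cos\omega),\qquad
|\hat M|^2\le1+\frac{2\varepsilon}{(1-\varepsilon)^2}(1-\cos\omega).
\end{equation}
Let $v(t)=(-\varepsilon)^{t-1}$ for $t\ge1$ and $v(t)=0$ otherwise. The weights of $A^\ell$ are bounded by $\frac1{2\pi}\int_{-\pi}^\pi|\hat A|^\ell$, which tends to zero with $\ell$. We can therefore fix $\ell$, independently of $T$, such that
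\[
\mu:=\sup_t(A^\ell v)(t)<\theta\varepsilon,\qquad\text{and we put}\qquad
\zeta=\frac{\nu\sigma^2}{\theta\varepsilon-\mu}.
\]

The ring contains countries $0,\dots,n$, where $n=N-\ell-2$. For $j<n$, the only supplier of $j$ is $j+1$. The suppliers of $n$ are \emph{competitors} $\sat$, one for each integer $|k|\le T/4$. Each competitor heads its own chain of $\ell$ further countries. Every member of a chain has the next as its only supplier, and the last has supplier $0$.

The customers of a ring country are the ring countries that it supplies, with one exception. At times $t\equiv k\pmod T$, the customer of $\sat$ is a \emph{driver} $g=g(k)$, to be constructed below. We shall choose $b_{\sat g}$ such that
\begin{equation}\label{eq:kick}
f_{\sat g}(k)=f_{\sat n}(k)+\zeta/\nu.
\end{equation}

Given \eqref{eq:kick}, the restricted system on the ring can be solved on its own. Let $\delta_k$ be the indicator of $k+T\Z$ and put $v_k(t)=\zeta\sum_{m\in\Z}v(t-k-mT)$. Then $v_k(t+1)=-\varepsilon v_k(t)+\zeta\delta_k(t)$. Since $1-\nu-\nu\theta=-\varepsilon$, substitution shows that the competitors' equations are solved by
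\begin{equation}\label{eq:sat}
x_{\sat}=A\big(x_n+\theta\min_{k'}v_{k'}\big)+v_k.
\end{equation}
The other equations give $x_j=A^{j+1}d_0$ for $0\le j\le n$ and $d_0=\max_kA^\ell x_{\sat}$. They reduce to
\begin{equation}\label{eq:loop}
d_0=A^Nd_0+\beta,\qquad \beta=\theta A^{\ell+1}\min_kv_k+\max_kA^\ell v_k.
\end{equation}
We have $|\hat A|<1$ at non-zero frequencies, and $A^Nt=t-N/\nu$. So for any periodic $\beta$, equation \eqref{eq:loop} has a unique cyclic solution whose periodic part has mean zero. This solution is linear in $\beta$, and its linear part has slope $\nu/N$ times the mean of $\beta$. We use this solution.

Let $U$ be the $1$-periodic function with mean zero and
\[
U'(s)=\tfrac14-\operatorname{dist}\big(s-\tfrac14,\Z\big).
\]
Thus $|U'|\le\frac14$, with $U''=1$ on $(-\frac14,\frac14)$ and $U''=-1$ on $(\frac14,\frac34)$. A sequence $g$ has \emph{profile} $V$ if, uniformly for $|t|\le T$,
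\[
g(t)=TV(t/T)+o(T)\qquad\text{and}\qquad g(t+1)-g(t)=V'(t/T)+o(1).
\]

\begin{lemma}\label{lem:profile}
Fix $c>0$. Then $M^qx_j$ has profile $U(\,\cdot-j/N)$, uniformly for $cN\le j\le n$ and $0\le q\le\sqrt T$.
\end{lemma}

\begin{proof}
The sequences $v$ and $A^\ell v$ are summable, so $\beta$ is bounded uniformly in $T$. Let $t/T\to s$. If $|s|<\frac14$, then $\min_kv_k(t)\to-\zeta\varepsilon$ and $\max_kA^\ell v_k(t)\to\zeta\mu$. If $\frac14<|s|\le\frac12$, both tend to zero. By dominated convergence, $\beta(t)$ tends to $-\nu\sigma^2$ in the first case and to $0$ in the second. Hence, for fixed $m\ne0$, the normalized Fourier coefficient $\beta_m$ tends to $-\frac12\nu\sigma^2u_m$, where $u_m$ is the $m$-th Fourier coefficient of $U''$.

The linear part of $d_0$ contributes $O(1)$ to the values of $M^qx_j$ and $O(1/T)$ to its increments. The periodic part contributes to the increments
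\[
\sum_{\substack{-T/2<m\le T/2\\ m\ne0}}\chi_m\beta_me^{2\pi\mathrm imt/T},\qquad
\chi_m=\frac{(e^{\mathrm i\omega}-1)\hat M^q\hat A^{j+1}}{1-\hat A^N}\quad\text{at }\omega=\frac{2\pi m}T.
\]
We have $\ln\hat A=-\mathrm i\omega/\nu-\sigma^2\omega^2/2+O(\omega^3)$ and $N/\nu-T\to0$. For fixed $m$ this gives $T(1-\hat A^N)\to\frac12\nu\sigma^2(2\pi m)^2$. Also $\hat M^q\to1$. Therefore, uniformly in $j$ and $q$,
\[
\chi_m\beta_m=\frac{u_m}{2\pi\mathrm im}\,e^{-2\pi\mathrm imj/N}+o(1).
\]
The main term is the Fourier coefficient of $U'(\,\cdot-j/N)$.

It remains to bound the tails. By \eqref{eq:mult}, $|\hat M||\hat A|^{j_0}\le1$ for some fixed $j_0$. So $|\hat M^q\hat A^{j+1}|\le|\hat A|^{j/2}$ for large $T$. Since $|1-\hat A^N|\ge1-|\hat A|^{j/2}$, Bernoulli's inequality yields
\[
|\chi_m|\le\frac{|e^{\mathrm i\omega}-1|}{|\hat A|^{-j/2}-1}\le\frac{2|e^{\mathrm i\omega}-1|}{j\sigma^2(1-\cos\omega)}=O(1/|m|).
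\]
By Parseval's identity and the Cauchy--Schwarz inequality, the terms with $|m|>m_0$ sum to $O(m_0^{-1/2})$ uniformly. This proves the claim about increments. Dividing $\chi_m$ by $T(e^{\mathrm i\omega}-1)$ proves the claim about values in the same way.
\end{proof}

In particular, $x_n$ has profile $U$. By \eqref{eq:sat}, the sequences $x_{\sat}$, $e_n$ and $f_{\sat n}$ all equal $x_n+O(1)$.

\subsection{The drivers}

Each competitor receives its own auxiliary countries. We fix $k$; all estimates are uniform in $k$. Let $\kappa\in(0,\frac1{10}]$ be a constant to be chosen in Lemma~\ref{lem:check}, and put $Q=\kappa^2T$.

Let $s_0=k/T$, and let $\varphi$ be the point of $[\kappa,1-\kappa]$ nearest to $\frac12-2s_0$. The function $G(s)=U(s+\varphi)-U(s)$ has its maximum $\varphi(1-\varphi)/4$ at $s=\frac14-\frac\varphi2$. This point is within $\kappa/2$ of $s_0$, and $G'$ is $2$-Lipschitz. This gives the first two of the following statements, and the third follows from the choice of $\varphi$:
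\begin{equation}\label{eq:G}
G(s_0)\ge\max G-\frac{\kappa^2}4,\qquad G(s_0)\ge\frac\kappa5,\qquad
s_0+\varphi\in\Big[\frac14+\frac\kappa2,\frac34-\frac\kappa2\Big].
\end{equation}
Put $\rho=\kappa^2/(1+\theta)$ and select the ring countries
\[
h=\lfloor(1-\varphi)N\rfloor,\qquad h_+=\lfloor(1-\varphi-\theta\rho)N\rfloor,\qquad h_-=\lfloor(1-\varphi+\rho)N\rfloor.
\]
For each of these countries $j$ we have $d_j=x_{j-1}$ and $e_j=(x_j+\theta x_{j+1})/(1+\theta)$. Define
\[
\psi=\frac{Me_{h_+}+\theta x_{h_-}}{1+\theta}.
\]
The phases of the three countries differ from that of $h$ by at most $\kappa^2$. By Lemma~\ref{lem:profile}, for $j\in\{h,h_+,h_-\}$ and $q\le\sqrt T$,
\begin{equation}\label{eq:band}
x_j,\ d_j,\ Me_j\text{ and }M^q\psi\text{ differ from $x_h$ by at most }Q/4+o(T).
\end{equation}
For large $T$ their increments are at most $1$ in modulus. By periodicity these bounds hold at all times.

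An auxiliary country obeys \eqref{eq:follow}, with the maximum taken over its customers. The constants $a_{ij}$ of these links are at our disposal.

\emph{Generation $0$.} Country $o$ has customer $h_+$, supplier $h_-$ and log wage $Me_{h_+}-Q$. Thus $e_o$ equals $\psi$ up to a constant. For each integer $m$ with $|m-k|\le\sqrt T$, country $o_m$ has customer $h$, suppliers $h_+$ and $h_-$, and log wage $Me_h-Q$. We choose $b_{h_-o_m}$ so that its two suppliers are equally expensive at time $m$.

\begin{lemma}\label{lem:seed}
There is $c_0>0$, independent of $T$, $k$ and $m$, such that for large $T$
\[
(e_{o_m}-\psi)(t)\le(e_{o_m}-\psi)(m)-c_0\qquad\text{for all }t\not\equiv m\pmod T.
\]
\end{lemma}

\begin{proof}
We have $e_{o_m}-\psi=\min(X_+,X_-)$, where
\[
X_\pm=\frac{x_{o_m}+\theta(x_{h_\pm}+b_{h_\pm o_m})}{1+\theta}-\psi,\qquad X_+(m)=X_-(m).
\]
In the variable $u=t/T+\varphi$, taken modulo $1$, the profile of $\psi$ is
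\[
\Psi(u)=\frac{U(u+\theta\rho)+\theta U(u-\rho)}{1+\theta}.
\]
Let $I=[\frac14+\rho,\frac34-\theta\rho]$. By \eqref{eq:G}, time $m$ corresponds to a point of $I$ for large $T$. For $u\in I$, the function $U'$ has slope $-1$ on $[u-\rho,u+\theta\rho]$, so $\Psi'(u)=U'(u)$. The increments of $X_+$ and $X_-$ there tend to $-\theta^2\rho/(1+\theta)$ and $\theta\rho/(1+\theta)$. They keep these signs, and stay bounded away from zero, on a fixed open interval $I'\supset I$. This proves the claim for $u\in I'$: use $X_+$ after time $m$ and $X_-$ before it.

For the other times use $\min(X_+,X_-)\le(X_++\theta X_-)/(1+\theta)$, which is an equality at time $m$. Up to a constant, the right side has profile $(U-\Psi)/(1+\theta)$. Now $U(u)-\Psi(u)$ is the integral of $-U''$ against a translate of a fixed tent function, which is positive exactly on $(u-\rho,u+\theta\rho)$. It is therefore maximal exactly on $I$. Outside $I'$ the margin is of order $T$.
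\end{proof}

\emph{Generations $1,\dots,r$.} Let $r=O(\ln T)$ be the least integer with $\lambda^{-r}Q\le c_0$. Put
\[
Q_q=\lambda^{q-r}Q,\qquad \Delta_q=4C_0(1+Q_q),\qquad B_1=2Q,\qquad B_{q+1}=B_q+2\Delta_q,
\]
where $C_0=1+1/\nu+\lambda/(1-\varepsilon)^2$. For $1\le q\le r$, $k-r+q\le m\le k$ and $0<z\le Q_q$, a \emph{pair of type $(q,m,z)$} consists of an upper and a lower country with log wages
\begin{equation}\label{eq:pair}
M^q\psi+z\delta_m-B_q\qquad\text{and}\qquad M^q\psi+z\delta_m-B_q-\Delta_q.
\end{equation}
The upper country has supplier $h$, and the lower one has the upper one as its supplier. So the lower country's $e$ equals $M^q\psi+z\delta_m$ up to a constant.

We realize \eqref{eq:pair} by induction on $q$. Both members of a pair have the same customers. For $q=1$ these are $o$, $o_{m-1}$ and $o_m$. For $q\ge2$ they are the lower members of pairs of types $(q-1,m-1,z/\lambda)$ and $(q-1,m,\varepsilon z/\lambda)$. In both cases the $a_{ij}$ can be chosen so that
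\[
\max_j(e_j-a_{ij})=M^{q-1}\psi+\frac z\lambda(\delta_{m-1}+\varepsilon\delta_m)+\text{any desired constant}.
\]
For $q=1$ this uses Lemma~\ref{lem:seed} and $z/\lambda\le c_0$. Since $M(\delta_{m-1}+\varepsilon\delta_m)=\lambda\delta_m$, equation \eqref{eq:follow} gives \eqref{eq:pair}.

The driver $g$ is the lower member of a pair of type $(r,k,Q)$, whose construction takes finitely many countries. We define $b_{\sat g}$ by \eqref{eq:kick}. The restricted system is now solved.

\begin{lemma}\label{lem:check}
If $\kappa$ is small enough, then \textup{(R1)} and \textup{(R2)} hold for large $T$.
\end{lemma}

\begin{proof}
For the links of generations $0,\dots,r$ we use the two sufficient conditions at the end of Appendix~\ref{app:limit}. Note that $d_i(t)=x_i(t)+(x_i(t+1)-x_i(t))/\nu$.

In generation $0$, both $x$ and $d$ lie within $Q/4+o(T)$ of $x_h-Q$. By \eqref{eq:band}, they lie below $x_j$ and $d_j$ for $j\in\{h,h_+,h_-\}$. This settles the links between generation $0$ and the ring. In generation $1$ we have $Q_1\le\lambda c_0$, so $d\le x_h-7Q/4+o(T)$. This is below the log wages of generation $0$. Every upper country has $x\le x_h-3Q/4+o(T)<d_h$.

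In generation $q$, both $x$ and $d$ lie within $C_0(1+Q_q)$ of $M^q\psi-B_q$ for an upper country, and of $M^q\psi-B_q-\Delta_q$ for a lower one. Hence a lower country's $x$ is below its supplier's $d$. Moreover, $|M^{q+1}\psi-M^q\psi|\le C_0$ and $Q_{q+1}\le2Q_q$. So in generation $q+1$,
\[
d\le M^q\psi+3C_0(1+Q_q)-B_{q+1}<M^q\psi-B_q-\Delta_q,
\]
and the right side is at most the log wage of either customer.

The links $(\sat,n)$ and $(\sat,g)$ remain. Up to a constant,
\[
e_g-e_n=Q\delta_k+(M^r\psi-x_h)+TG(t/T)+o(T).
\]
By \eqref{eq:G} and \eqref{eq:band}, its value at $t=k$ exceeds its value at any $t\not\equiv k$ by at least
\[
Q-Q/2-Q/4-o(T)\longrightarrow\infty.
\]
Since $f_{\sat g}-f_{\sat n}$ equals $(1+\theta)(e_g-e_n)$ up to a constant, \eqref{eq:kick} shows that it is positive for $t\equiv k$ and negative otherwise. This is (R1) for both links.

Condition (R2) for $(\sat,g)$ says $p_g-x_{\sat}<b_{\sat g}$. Up to a constant, the left side is $e_g-e_n+O(1)$, so it suffices to check $t=k$. There $f_{\sat g}=x_n+O(1)$. Summing a geometric series gives $B_r+\Delta_r\le C_1Q+o(T)$, where $C_1=2+8C_0\lambda/\varepsilon$ does not depend on $\kappa$. By \eqref{eq:G}--\eqref{eq:pair},
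\[
x_g(k)\ge x_h(k)-C_1Q-o(T)\ge x_n(k)+\big(\kappa/5-C_1\kappa^2\big)T-o(T).
\]
Thus $f_{\sat g}(k)<x_g(k)$ for large $T$, provided that $\kappa<1/(5C_1)$.
\end{proof}

\section{Proof of the mathematical main result}\label{app:proof}

\begin{proof}[Proof of \textup{(i)}]
If $\theta\ge1+2\Theta$, take two countries with all $K_{ij}=L_i=1$. Then $F$ multiplies $\ln(w_1/w_2)$ by $1-\nu(1+\theta)\le-1$, so the equilibria are not attractive.

Let $\Theta<\theta<1+2\Theta$. Fix $\kappa$, and then a large $T$, as in Lemma~\ref{lem:check}. Give all unlinked pairs large $b_{ij}$. This yields a wave that solves \eqref{eq:rec} for $\eta=0$. The difference $x_h-x_n$ has profile $G$, so it is not constant.

For small periodic $\eta$, keep all entries of $b$ except the $b_{\sat g}$, and solve the restricted system in the same order as before. First add $M\eta_{\sat}/(1+\theta)$ to $v_k$; then \eqref{eq:sat} remains valid. The errors of the other ring countries add periodic terms, linear in $\eta$, to their log wages. We therefore obtain $d_0=A^Nd_0+\beta^\eta$ with a periodic $\beta^\eta$ that is continuous in $\eta$, and we solve this equation as in Appendix~\ref{app:ring}. Next define the auxiliary wages by \eqref{eq:follow}, one generation after another. Finally redefine each $b_{\sat g}$ by \eqref{eq:kick}.

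Every step is continuous in $\eta$. By periodicity, (R1), (R2) and the domination of unlinked pairs amount to finitely many strict inequalities, so they persist. Lemma~\ref{lem:lift} now gives the required economy and orbit.
\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
Let $x^*$ be the logarithm of any equilibrium. By homogeneity we may assume $\sum_iy_i^*=1$. Put $\xi=x-x^*$ and
\[
\Phi(x)=\sum_jy_j^*\big(p_j(x)-p_j(x^*)\big),\qquad Y(x)=\sum_iy_i.
\]
By Lemmas~\ref{lem:shares} and~\ref{lem:entropy}, $\Phi$ is concave and $\nabla\Phi(x^*)=\Lambda(x^*)y^*=y^*$. Thus $\Phi(x)\le y^*\cdot\xi$.

Let $x'=x+\nu\ln(D/y)$ be the next iterate. Put $q=\nabla\Phi(x')=\Lambda(x')y^*$ and $B=B[\Phi]$. The log-sum inequality and Lemma~\ref{lem:entropy} give
\[
\sum_iq_i\ln\frac{q_i}{D_i}
\le\sum_{i,j}\Lambda_{ij}(x')y_j^*\ln\frac{\Lambda_{ij}(x')y_j^*}{\Lambda_{ij}(x)y_j}
\le\Theta B-y^*\cdot\xi.
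\]
Concavity gives $0=\Phi(x^*)\le\Phi(x')+q\cdot(x^*-x')=\Phi(x)+B-q\cdot\xi$. Hence $(y^*-q)\cdot\xi\ge-B$. Combining the two estimates,
\[
\sum_iq_i\ln\frac{D_i}{y_i}=\KL(q\,|\,y^*)-q\cdot\xi-\sum_iq_i\ln\frac{q_i}{D_i}\ge\KL(q\,|\,y^*)-(1+\Theta)B.
\]
Since $\nu(1+\Theta)=1$, we conclude that
\begin{equation}\label{eq:ascent}
\Phi(x')-\Phi(x)=B+q\cdot(x'-x)\ge\nu\KL(q\,|\,y^*)\ge0.
\end{equation}

If $x$ is an equilibrium, then $x'=x$, and \eqref{eq:ascent} gives $\Lambda(x)y^*=y^*$. Also $\Lambda(x)y=y$. As $\Lambda(x)$ is irreducible, $y$ is a multiple of $y^*$ by the Perron--Frobenius theorem. This proves uniqueness up to scale.

Next, $\sum_iD_i=\sum_iy_i$. The weighted arithmetic-geometric mean inequality gives
\[
Y(x')=\sum_iy_i^{1-\nu}D_i^\nu\le Y(x),
\]
with equality only at equilibria. So $V=Y-1-\Phi$ does not increase along orbits. It is continuous, vanishes at $x^*$, and satisfies
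\[
V(x)\ge\sum_iy_i^*\big(e^{\xi_i}-1-\xi_i\big).
\]
Hence $x^*$ is Lyapunov stable, and every orbit is bounded in logarithms. Along an orbit $Y$ converges, so every limit point satisfies $Y(x')=Y(x)$ and is an equilibrium. That equilibrium is Lyapunov stable, so the whole orbit converges to it.
\end{proof}

\begin{proof}[Proof of \textup{(iii)}]
A fixed point of a smooth map is not Lyapunov stable if the derivative has an eigenvalue of modulus greater than one. We exhibit such eigenvalues. Let $x,p,\omega,\hat c,\hat R,\hat E$ denote log deviations of $w,P,\Omega,c,R,E$. At an equilibrium, the linearized stacked iteration is
\begin{equation}\label{eq:lin}
\begin{gathered}
p_{js}'=\sum_i\pi_{ijs}\hat c_{is},\qquad
\omega_{is}'=\sum_j\frac{\pi_{ijs}E_{js}}{R_{is}}\big(\theta_sp_{js}+\hat E_{js}\big),\\
x_i'=(1-\nu)x_i+\nu\sum_s\frac{\gamma_{is}R_{is}}{y_i}\hat R_{is}.
\end{gathered}
\end{equation}
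Here $\hat c_{is}=\gamma_{is}x_i+\sum_r\gamma_{irs}p_{ir}$ and $\hat R_{is}=\omega_{is}-\theta_s\hat c_{is}$. The term $\hat E_{js}$ is the average of $x_j$ and the $\hat R_{jr}$ with weights $\alpha_{js}y_j/E_{js}$ and $\gamma_{jsr}R_{jr}/E_{js}$.

(a) Let $L_i=1$ and let $K$ be a positive circulant stochastic matrix. Then $w=P=\Omega=1$ is an equilibrium. With $\varepsilon=\nu(1+\theta)-1>0$, system \eqref{eq:lin} reads
\[
p'=K^{\mathrm T}x,\qquad \omega'=K(x+\theta p),\qquad x'=-\varepsilon x+\nu\omega.
\]
Let $K$ tend to a cyclic permutation matrix. For each $J$-th root of unity $a$, the limiting eigenvalues include the roots of
\[
z^3+\varepsilon z^2-\nu az-\nu\theta,\qquad\text{where }\nu\theta=1+\varepsilon-\nu.
\]
By continuity, it suffices to find some $a$ with $|a|=1$ for which a root has $|z|>1$.

If $\varepsilon\ge\nu$, take $a=-1$. The roots have product $\nu\theta\ge1$, and if the product equals $1$, one root lies in $(0,1)$. So some root has $|z|>1$. If $\varepsilon<\nu$, put $a(z)=(z^3+\varepsilon z^2-\nu\theta)/(\nu z)$. At $z=e^{2\pi\mathrm i/3}$ we have
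\[
\nu^2|a(z)|^2=\nu^2-3\nu\varepsilon+3\varepsilon^2<\nu^2.
\]
Since $|a(z)|\to\infty$ along the ray through this point, $|a(z)|=1$ for some $|z|>1$.

(b) Any shares $\alpha,\pi,\gamma$ define a Markov chain that follows a unit of money. It moves from worker $j$ to bundle $(j,s)$ with probability $\alpha_{js}$, and from there to producer $(i,s)$ with probability $\pi_{ijs}$. From the producer it moves to worker $i$ or to bundle $(i,r)$, with probabilities $\gamma_{is}$ and $\gamma_{irs}$. If all shares are positive, let $(L,E,R)$ be the stationary distribution and put $K=\pi$. Then $w=P=1$ is an equilibrium with these shares.

Let $s_1,\dots,s_J$ alternate between the two sectors. Let positive shares tend to a limit in which money follows the cycle
\begin{align*}
\text{worker }1&\to\text{bundle }(1,s_J)\to\text{producer }(J,s_J)\to\text{bundle }(J,s_{J-1})\\
&\to\text{producer }(J-1,s_{J-1})\to\dots\to\text{producer }(1,s_1)\to\text{worker }1.
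\end{align*}
In the limit, all other bundles are bought from country $1$ and all other producers use only labor. The cycle is then the only closed class, so the stationary distributions converge to the uniform distribution on it.

The coefficients of \eqref{eq:lin} are bounded, so they converge along a subsequence. In the limit, the variables on the cycle form a closed subsystem. Write $\vartheta_k=\theta_{s_k}$. Let $\omega_k$ belong to producer $(k,s_k)$, let $p_k$ belong to the bundle that buys from it, and let $x=x_1$. The subsystem is
\[
p_k'=p_{k-1},\qquad \omega_k'=\vartheta_kp_k+\hat R_{k+1},\qquad x'=(1-\nu)x+\nu\hat R_1,
\]
where $\hat R_k=\omega_k-\vartheta_kp_{k-1}$ for $k\le J$, and $p_0=\hat R_{J+1}=x$. By continuity of eigenvalues, it suffices to find an eigenvalue $1/u$ of this subsystem with $|u|<1$.

Set $x=1$. The eigenvector equations give $p_k=u^k$ and $\hat R_k=u\hat R_{k+1}-\vartheta_k(1-u^2)u^{k-1}$. So $1/u$ is an eigenvalue if
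\begin{equation}\label{eq:char}
1=u\Big(1-\nu+\nu u^J-\nu(1-u^2)\sum_{k=1}^J\vartheta_ku^{2k-2}\Big).
\end{equation}
Put $\bar\theta=(\theta_1+\theta_2)/2$ and $m=1-\nu-\nu\bar\theta$, and write $\nu\vartheta_k=\nu\bar\theta+(-1)^{k-1}d$. Then $d\ne0$, and we choose $s_1$ so that $dm\ge0$. As $J\to\infty$, the right side of \eqref{eq:char} converges locally uniformly in the open unit disk to
\[
u\Big(m-d\,\frac{1-u^2}{1+u^2}\Big).
\]
In terms of $z=1/u$, the limiting equation is
\[
z^3+(d-m)z^2+z-(m+d)=0.
\]
By Vieta's formulas, its roots satisfy $\prod_{i<j}(1-z_iz_j)=-2d(m+d)<0$. This product is non-negative for every real cubic with all roots in the closed unit disk. So one root has $|z|>1$. By Hurwitz's theorem, \eqref{eq:char} has a solution with $0<|u|<1$ for all large $J$.
\end{proof}

\end{document}
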